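# No Bulk Discount for Sampling from a Convex Body

Claude

*Autonomous unpublished manuscript*

## Abstract

Once a convex body in $\mathbb R^d$ has been rounded and a first sample found, a random walk supplies each further sample for about $d^2$ membership queries. The walk remembers none of the answers, so one might hope that a sampler which learns about the body would become cheaper with use. In low dimension this happens. We show that in high dimension it does not. For $d\le n\le e^{cd}$, every algorithm needs $\Omega(nd^2/\log^2 n)$ membership queries to produce $n$ samples, even with unlimited computation, and even if the samples need only be approximately uniform and nearly uncorrelated. This follows from a lower bound for mean estimation: locating the centroid to within $\varepsilon$ takes $\Omega(d^3/(\varepsilon^2\log^2(d/\varepsilon)))$ queries. In particular, putting a well-rounded body into isotropic position takes a nearly cubic number of queries. Known random walks match all three bounds up to logarithmic factors.

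## 1 Introduction

Monte Carlo computation is usually paid for in two parts. There is a setup cost, for preconditioning the target and finding a typical point, and there is a price per sample. When many samples are needed, the second part dominates. For a convex body in $\mathbb R^d$, accessed by asking whether points belong to it, the best known price is about $d^2$ queries.

Paying this price repeatedly looks wasteful. Every query concerns the same body, and a sampler could keep track of which bodies remain plausible, consulting the oracle only where they disagree. Whether learning of any kind can lower the price per sample in high dimension has, to our knowledge, been open. A lower bound for one sample cannot settle this, since it may only measure the setup cost.

We show that learning saves at most logarithmic factors. The centroid cannot be estimated appreciably faster than by averaging a random walk (Theorem 1). Hence $n$ samples cost nearly $nd^2$ queries (Theorem 2), and isotropic rounding costs nearly $d^3$ (Corollary 3). Existing algorithms attain these rates. With a separation oracle, we obtain lower bounds that are smaller by a factor of about $d$.

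Our hard body is a round body with many random cuts. We show that its centroid points away from the sum of the cuts' normal vectors. We then show that a membership query can barely move the posterior mean of that sum, however many cuts there are.

Section 2 discusses earlier work, Section 3 fixes the model, and Section 4 builds the hard body. Section 5 explains the idea in a simplified case, and Section 6 states the results. Section 7 lays out the proof, which occupies Sections 8 and 9. Appendix A lists notation, and Appendix B contains two deferred proofs.

## 2 Related Work

Kannan, Lovász and Simonovits (1997) show that, after preprocessing, each sample costs $\tilde O(d^3)$ membership queries. Progress on isoperimetry has lowered this to $\tilde O(d^2)$, for example by combining the sampler of Kook, Vempala and Zhang (2024) with the bound of Klartag (2023). For a well-rounded body, Cousins and Vempala (2018) find the first sample with $\tilde O(d^3)$ queries. Jia, Laddha, Lee and Vempala (2021), again with Klartag's bound, find an isotropic transformation at the same cost.

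Rademacher and Vempala (2008) prove that estimating volume takes $\Omega(d^2/\log d)$ queries. They strengthen the oracle to name the first violated constraint, which keeps the constraints independent under the posterior. We use that device. Their bodies are parallelepipeds, which are described by about $d^2$ numbers, so they are unsuited to a bound that grows with $n$. We also recall announcements of nearly quadratic lower bounds for a single derivative-free optimization or sampling task, by arguments that average hidden linear constraints. We have not checked these, and we claim no priority for a quadratic bound on one task.

Chewi et al. (2022, 2023) prove lower bounds for drawing one log-concave sample with derivative information. Their high-dimensional instances are Gaussians, which $O(d)$ gradient queries identify, after which samples are free. OpenAI (2026) show that $d^{o(1)}$ first-order queries suffice for one sample from a smooth, well-conditioned target. So in some oracle models, unlimited computation defeats the familiar polynomial rates.

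Gilks and Wild (1992) give a univariate sampler that learns, and they observe that $n$ samples take about $n^{1/3}$ evaluations. Achddou et al. (2019) prove minimax rejection rates for Hölder densities within the class of adaptive rejection samplers. In high dimension, Goyal and Rademacher (2009) show that learning a convex body from samples is hard. This leaves open whether partial knowledge could speed up sampling.

Our body is a variant of the random polytope of Nazarov (2003) and of the spherical perceptron of Gardner (1988). Studying such a body one constraint at a time, with the help of log-concavity, is standard in the perceptron literature (Shcherbina and Tirozzi, 2003; Talagrand, 2011). We prove the estimates we need, since our number of constraints can be far larger than the dimension.

## 3 Preliminaries

Logarithms are natural, and $|\cdot|$ is the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

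Let $\mathcal K_d$ be the set of convex bodies $K\subset\mathbb R^d$ that contain the unit ball and whose uniform point $X$ satisfies
$$\mathbb E|X|^2\le d,\qquad \operatorname{Cov}(X)\preceq I .$$
These bodies are well rounded, and they include every isotropic body. The centroid of $K$ is $\mathbb EX$.

A *membership oracle* says whether a point lies in $K$. A *separation oracle* also returns a separating half-space when it does not. Algorithms may be randomized and adaptive, and they must work with every valid oracle. The *cost* of an algorithm is its worst-case expected number of queries over $\mathcal K_d$.

**Definition (Sampler).** A tuple $(X_1,\dots,X_n)$ is *decorrelated* if each $X_i$ is uniform on $K$ and
$$|\operatorname{Cov}(g(X_i),g(X_j))|\le \operatorname{Var}(g(X_1))/n$$
for all $i\ne j$ and all square-integrable $g$. An *$n$-sampler* is an algorithm whose output, for every $K\in\mathcal K_d$, is within total variation distance $1/2$ of a decorrelated tuple.

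Independent uniform points are decorrelated. So are well-spaced states of a stationary random walk with a spectral gap.

We use two standard tools. A probability measure is *$\alpha$-strongly log-concave* if it has density $e^{-V}$ on a convex set, with $V(x)-\alpha|x|^2/2$ convex. Conditioning on a convex set preserves this property. Let $X$ have such a law, with mean $b$. The inequality of Brascamp and Lieb (1976), applied to this law and its exponential tilts, gives
$$\operatorname{Cov}(X)\preceq I/\alpha,\qquad \mathbb E e^{\langle v,X-b\rangle}\le e^{|v|^2/(2\alpha)} . \tag{1}$$
In particular, $\mathbb P(\langle v,X-b\rangle>u)\le e^{-\alpha u^2/(2|v|^2)}$ for $u\ge0$. For any event $E$ of positive probability,
$$\big|\mathbb E[X\mid E]-b\big|^2\le \frac2\alpha\log\frac1{\mathbb P(E)} . \tag{2}$$
To see this, restrict the expectation in (1) to $E$, apply Jensen's inequality, and take $v=\alpha(\mathbb E[X\mid E]-b)$.

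The second tool is the Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1), applied coordinatewise in a separable Hilbert space. If $Y$ is a symmetric function of i.i.d. variables $a_1,\dots,a_N$, and $Y'$ is a function of $a_1,\dots,a_{N-1}$, then
$$\mathbb E\|Y-\mathbb EY\|^2\le N\,\mathbb E\|Y-Y'\|^2 . \tag{3}$$

## 4 Construction

Let $d=2m$ and $\alpha=m/4$. Let $\nu$ be the probability measure on the unit ball of $\mathbb R^m$ with density proportional to $(4-|x|^2)^{m/2}$. It is rotation invariant and $\alpha$-strongly log-concave. Its radial density divided by $r^{m/2-1}$ is proportional to $(r(4-r^2))^{m/2}$, which increases on $[0,1]$. Therefore
$$\nu(|x|\le r)\le r^{m/2}. \tag{4}$$

The construction has one parameter $p$, roughly the fraction of mass that one cut removes. Throughout, we assume
$$m\ge m_0,\qquad e^{-c_0m}\le p\le m^{-1/2},$$
where $m_0$ is a large absolute constant and $c_0$ is a small one. Put $\ell=\log(1/p)$. The assumption makes both $1/\ell$ and $\ell/m$ as small as we please. The constants in our intermediate results do not depend on $m_0$ or $c_0$.

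Let $\psi(u)=\nu(x_1>u)$, and define $s>0$ by $\psi(s)=p$. Let $N=\lceil m/(p\ell)\rceil$ and $h=Np$. Then
$$1\le m/\ell\le h\le 2m/\ell,\qquad N\le p^{-3}. \tag{5}$$
Draw $A=(a_1,\dots,a_N)$ i.i.d. from $\nu$, and define
$$K_A=\sqrt\alpha\,\Big\{(x,z)\in\mathbb R^m\times\mathbb R^m:\ |x|\le1,\ \ |x|^2+|z|^2\le4,\ \ \langle a_i,x\rangle\le s\ \text{ for all } i\Big\}.$$

If $\sqrt\alpha(x,z)$ is uniform on $K_A$, then $x$ has law $\nu$ conditioned on the $N$ linear constraints. Call this law $\mu$ and its mean $b$. The purpose of the coordinates $z$ is to make $\mu$ strongly log-concave. The centroid of $K_A$ is $\sqrt\alpha(b,0)$.

Every $K_A$ belongs to $\mathcal K_d$. By (1), $\operatorname{Cov}(x)\preceq I/\alpha$. Given $x$, the vector $z$ is uniform in a centered ball of radius at most 2. So it is uncorrelated with $x$ and has covariance at most $4I/m=I/\alpha$. All points of $K_A$ have squared norm at most $4\alpha\le d$. Finally, $K_A$ contains the ball of radius $\sqrt\alpha\,s$, and this radius exceeds 1 by Lemma 6(i) below.

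## 5 Toy Example

This section is for intuition and is not used in the proofs. Cut $N$ *disjoint* congruent caps from a ball, with unit normals $a_1,\dots,a_N$. The centroid of what remains is exactly a negative multiple of
$$S=a_1+\dots+a_N .$$
If each cap holds a fraction $p$ of the volume, and $h=Np\le1/2$, then in isotropic units the centroid moves by about $\varepsilon=h/\sqrt N$, ignoring logarithms. To detect this movement, an algorithm must find the rough direction of $S$.

That direction takes only about $d$ bits to describe, so counting bits gives little. But a membership query cannot ask about $S$ directly. It can be answered by inspecting the caps one at a time until one objects. We will see that it therefore takes about $Nd$ queries to find the direction of $S$, as if every normal had to be learned separately. In terms of $\varepsilon$, this is $dh^2/\varepsilon^2$ queries.

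Disjoint caps thus give only $d/\varepsilon^2$. To reach $d^3/\varepsilon^2$, we need $h$ to be nearly $d$. Then the caps overlap heavily, and only a tiny fraction of the ball survives. Most of our work is to show that the centroid still follows $-S$.

## 6 Results

Each result holds for all sufficiently large $d$. The first concerns the most basic use of samples.

**Theorem 1 (Cost of the Centroid).** *Let $e^{-cd}\le\varepsilon\le d^{1/5}$. Suppose that for every $K\in\mathcal K_d$, with probability at least $1/10$, an algorithm outputs a point within distance $\varepsilon$ of the centroid. Then its cost is at least*
$$\frac{c\,d^3}{\varepsilon^2\log^2(d/\varepsilon)}\ \text{ with a membership oracle,}\qquad \frac{c\,d^2}{\varepsilon^2\log(d/\varepsilon)}\ \text{ with a separation oracle.}$$

Monte Carlo uses $d/\varepsilon^2$ samples at about $d^2$ membership queries each. Theorem 1 says that the product is necessary, even for methods that never draw a sample. Our main result follows from it.

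**Theorem 2 (No Bulk Discount).** *For $d\le n\le e^{cd}$, every $n$-sampler has cost at least*
$$\frac{c\,nd^2}{\log^2n}\ \text{ with a membership oracle,}\qquad \frac{c\,nd}{\log n}\ \text{ with a separation oracle.}$$

Taking $n$ to be a large power of $d$, we see that no polynomial amount of preprocessing brings the price below $cd^2/\log^2d$ membership queries per sample, with $c$ depending on the polynomial. This covers rounding, warm starts, and learned proposal distributions. More generally, a price of $d^{2-\delta}$ requires $\log n\ge cd^{\delta/2}$.

The setup cost is also unavoidable.

**Corollary 3 (Cost of Rounding).** *Suppose that for every $K\in\mathcal K_d$, with probability at least $1/10$, an algorithm outputs an affine map $T$ of $\mathbb R^d$ such that $TK$ has centroid of norm at most $1/2$ and covariance at least $I/4$. Then its cost with a membership oracle is at least $cd^3/\log^2d$.*

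So the isotropic transformation of Jia et al. (2021) for well-rounded bodies is optimal up to logarithms. For completeness, we record that Theorems 1 and 2 are matched as well. This is a consequence of known results.

**Proposition 4 (Matching Upper Bounds).** *With a membership oracle, there is an $n$-sampler of cost $(d^3+nd^2)\log^C(nd)$. For $\varepsilon\le1$, the centroid can be found to within $\varepsilon$, with probability $2/3$, at cost $d^3\varepsilon^{-2}\log^C(d/\varepsilon)$.*

These results have three limitations. We do not determine the powers of the logarithms, which matter when $n$ is exponential in a power of $d$. We prove no matching upper bound for separation oracles. Finally, although Theorem 2 applies to samplers whose output is close to fully independent, the sampler in Proposition 4 is only decorrelated, so full independence may cost more.

## 7 Roadmap and Notation for the Proof of Theorem 1

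Let $S=\sum_i a_i$. The $a_i$ are independent, centered and of norm at most 1, so $\mathbb E|S|^2\le N$. Theorem 1 rests on the following statement, which says that $-S$ and $b$ have correlation bounded away from zero.

**Theorem 5 (Alignment).** *Let $w=\sqrt N\,ps$. There are absolute constants $c_1,C_1>0$ such that*
$$\text{(i)}\quad \mathbb E|b|^2\le C_1^2w^2,\qquad\qquad \text{(ii)}\quad -\mathbb E\langle S,b\rangle\ge c_1\sqrt N\,w .$$

We prove this by adding the cuts one at a time. Let $H_a=\{x:\langle a,x\rangle>s\}$. Let $P_i$ be the unit ball with $H_{a_1},\dots,H_{a_i}$ removed. Let $\mu_i$ be $\nu$ conditioned on $P_i$, and let $b_i$ be its mean. The $i$th cut removes a fraction $q_i=\mu_{i-1}(H_{a_i})$ of what was left. This fraction is less than 1, because every $P_i$ contains the ball of radius $s$. By rotation invariance,
$$\mathbb E[q_i\mid a_1,\dots,a_{i-1}]=\int\psi(s/|x|)\,d\mu_{i-1}(x)\le p . \tag{6}$$

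By symmetry, it is enough to understand the last cut. Abbreviate $a=a_N$, $q=q_N$, $\mu'=\mu_{N-1}$ and $b'=b_{N-1}$. Let $\lambda$ be $\mu'$ conditioned on $H_a$, and set $\lambda=\mu'$ if $q=0$. Since $\mu'=(1-q)\mu+q\lambda$,
$$\mu-\mu'=\frac q{1-q}\,(\mu'-\lambda). \tag{7}$$

Part (ii) of Theorem 5 will follow from $\mathbb Eq\ge cp$, and part (i) from $\mathbb Eq^2\le Cp^2$. To study $q^2$, associate with each probability measure $\pi$ on the unit ball the function $F_\pi(\xi)=\pi(H_\xi)$, regarded as an element of $L^2(\nu)$. It is linear in $\pi$, and
$$\|F_\pi\|^2=\iint k(x,y)\,d\pi(x)\,d\pi(y),\qquad k(x,y):=\nu\{\xi:\langle\xi,x\rangle>s,\ \langle\xi,y\rangle>s\}.$$
Because $a$ is independent of $\mu'$, we have $\mathbb Eq^2=\mathbb E\|F_{\mu'}\|^2$.

After Theorem 5, it remains to show that queries reveal little about $S$. That is Lemma 10.

## 8 Random Cut Results

We begin with elementary estimates, which are proved in Appendix B.

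**Lemma 6 (Tails).**

(i) $c\ell/m\le s^2\le8\ell/m$.

(ii) *For every $v\le1$,* $\ pe^{-C\ell|v|}\le\psi((1+v)s)\le pe^{C\ell|v|}$.

(iii) *For $|x|,|y|\le1$,* $\ k(x,y)\le Cp^2e^{C\ell|\langle x,y\rangle|}$.

Call a convex set $D$ *large* if $\nu(D)\ge e^{-4h}p^{20}$. A random cut treats a large set much as it treats the whole ball.

**Lemma 7 (Large Sets).** *Let $\pi$ be $\nu$ conditioned on a large convex set, and let $b_\pi$ be its mean. Then:*

(i) $\nu\{\xi:\langle\xi,b_\pi\rangle>s/2\}\le p^{11}$.

(ii) *If $|\xi|\le1$ and $\langle\xi,b_\pi\rangle\le s/2$, then* $\pi(H_\xi)\le1/2$.

(iii) $\|F_\pi\|^2\le\Lambda$, *where* $\Lambda:=Cp^2e^{C\ell^2/m}$.

**Proof.** By (2) and (5),
$$|b_\pi|^2\le\frac8m(4h+20\ell)\le\frac{64}\ell+\frac{160\,\ell}m . \tag{8}$$
By (1) and Lemma 6(i), the probability in (i) is at most $\exp(-c\ell/|b_\pi|^2)$. This is at most $p^{11}$, because (8) is as small as we please. In (ii), inequality (1) applied to $\pi$ gives $\pi(H_\xi)\le e^{-\alpha s^2/8}\le e^{-c\ell}\le1/2$.

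For (iii), let $X$ and $Y$ be independent with law $\pi$. Apply (1) first to $X$ and then to $Y$, using $|Y|\le1$ and $|b_\pi|\le1$. For every real $\theta$, this gives
$$\mathbb Ee^{\theta\langle X,Y\rangle}\le\exp\big(|\theta|\,|b_\pi|^2+\theta^2/\alpha\big).$$
Take $\theta=\pm C\ell$. By (8), the right side is at most $Ce^{C\ell^2/m}$. Lemma 6(iii) finishes the proof. ∎

Let $G$ be the event that, for every $i\le N$,
$$\langle a_i,b_{i-1}\rangle\le s/2,\qquad q_i\le1/2,\qquad \nu(P_i)\ge e^{-4h}p^{16}.$$

**Lemma 8 (The Body Stays Large).** $\mathbb P(G^c)\le2p^8$.

**Proof.** We exclude two events. The first is $\sum_iq_i>2h+8\ell$. Since $e^u\le1+2u$ on $[0,1]$, inequality (6) gives $\mathbb E\exp(\sum_iq_i)\le e^{2h}$. So this event has probability at most $p^8$.

The second is that for some $i$, the set $P_{i-1}$ is large and $\langle a_i,b_{i-1}\rangle>s/2$. By Lemma 7(i) and (5), it has probability at most $Np^{11}\le p^8$.

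Suppose neither event occurs. We induct on $i$, starting from the large set $P_0$. If $P_{i-1}$ is large, then $\langle a_i,b_{i-1}\rangle\le s/2$, and so $q_i\le1/2$ by Lemma 7(ii). Therefore
$$\nu(P_i)=\prod_{j\le i}(1-q_j)\ge\exp\Big(-2\sum_{j\le i}q_j\Big)\ge e^{-4h}p^{16}, \tag{9}$$
and $P_i$ is large too. ∎

We can now control a single cut.

**Lemma 9 (Moments of One Cut).** $\mathbb Eq\ge cp$ *and* $\mathbb Eq^2\le Cp^2$.

**Proof idea.** The first bound holds because the surviving mass stays near the unit sphere. The second follows from Lemma 7(iii) when $\ell^2\le m$. For larger $\ell$, that lemma is too weak to use directly. It does show that one cut changes $F_\mu$ very little, so Efron–Stein bounds $\mathbb Eq^2$ by $Cp^2$ plus a small multiple of itself.

**Proof.** By (6) and Markov's inequality, $\sum_iq_i\le4h$ with probability at least $3/4$. Together with Lemma 8 and the first inequality in (9), this gives $\nu(P_{N-1})\ge e^{-8h}$ with probability at least $1/2$. Let $r=e^{-18h/m}$. On that event, (4) gives
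$$\mu'(|x|\le r)\le e^{8h}e^{-9h}\le1/2 .$$
By (5), $1/r\le1+72/\ell$. So the identity in (6) and Lemma 6(ii) give $\mathbb Eq\ge\psi(s/r)/4\ge cp$.

For the second moment, Lemmas 7(iii) and 8 give $\mathbb Eq^2=\mathbb E\|F_{\mu'}\|^2\le\Lambda+2p^8$. This suffices if $\ell^2\le m$, so assume $\ell^2>m$.

We bound $\|F_\mu-F_{\mu'}\|^2$ in three cases, using (7).

- On $G\cap\{q\ge p^4\}$, both $P_{N-1}$ and $P_{N-1}\cap H_a$ are large convex sets. Lemma 7(iii) applies to $\mu'$ and $\lambda$, giving the bound $16q^2\Lambda$.
- On $G\cap\{q<p^4\}$, we have the bound $4p^8$, since $F_{\mu'}$ and $F_\lambda$ take values in $[0,1]$.
- On $G^c$, we have the bound 1.

Hence
$$\Delta:=\mathbb E\|F_\mu-F_{\mu'}\|^2\le16\Lambda\,\mathbb Eq^2+6p^8 .$$

The averaged measure $\mathbb E\mu$ is rotation invariant and supported in the unit ball. So for $|\xi|\le1$ we have $\mathbb EF_\mu(\xi)\le\sigma$, where $\sigma$ is the probability that a uniform unit vector has first coordinate above $s$. By (4), $\nu(|x|>1-4/m)\ge1/2$. Thus $\sigma\le2\psi((1-4/m)s)\le Cp$, by Lemma 6(ii).

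Now (3) gives $\mathbb E\|F_\mu\|^2\le Cp^2+N\Delta$. Using $N\le p^{-3}$,
$$\mathbb Eq^2\le2\,\mathbb E\|F_\mu\|^2+2\Delta\le Cp^2+4N\Delta\le Cp^2+64N\Lambda\,\mathbb Eq^2 .$$
Since $\ell/m$ is small and $\ell>\sqrt m$,
$$N\Lambda\le Cmp\,e^{C\ell^2/m}\le Cm\sqrt p\le Cme^{-\sqrt m/2}\le1/128 .$$
Rearranging proves the claim. ∎

**Proof of Theorem 5.** For (i), we use the same three cases. On $G\cap\{q\ge p^4\}$, equation (7) and inequality (2), applied to $\mu'$, give
$$|b-b'|^2\le4q^2\cdot\frac2\alpha\log\frac1q\le\frac{32\,\ell\,q^2}\alpha .$$
The other two cases contribute at most $Cp^8$ to the expectation. By Lemmas 9 and 6(i), and since $p^6\le1/m$, we obtain $\mathbb E|b-b'|^2\le Cp^2s^2$. Rotation invariance gives $\mathbb Eb=0$, so (3) yields $\mathbb E|b|^2\le CNp^2s^2$.

For (ii), note that $a$ is centered and independent of $b'$. By symmetry among the cuts,
$$-\mathbb E\langle S,b\rangle=N\,\mathbb E\langle a,b'-b\rangle .$$
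Let $b_\lambda$ be the mean of $\lambda$. By (7),
$$\langle a,b'-b\rangle=\frac q{1-q}\big(\langle a,b_\lambda\rangle-\langle a,b'\rangle\big).$$
This is never negative, because conditioning a random variable to exceed a threshold cannot lower its mean. On $G$ it is at least $qs/2$, because $\langle a,b'\rangle\le s/2$, while $\langle a,b_\lambda\rangle\ge s$ whenever $q>0$. Lemmas 8 and 9 now give
$$-\mathbb E\langle S,b\rangle\ge\frac{Ns}2\,(\mathbb Eq-2p^8)\ge cNps .\qquad∎$$

## 9 Key Proofs

We now bound what an algorithm can learn about $S$, and then prove the lower bounds.

**Lemma 10 (Slow Learning).** *Suppose an algorithm makes $Q<\infty$ membership queries to $K_A$ in expectation. There is a $\sigma$-field $\mathcal T$ that determines its output and has two properties. Given $\mathcal T$, the $a_i$ are independent, with covariances at most $I/\alpha$. Moreover, $M=\mathbb E[S\mid\mathcal T]$ satisfies*
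$$\mathbb E|M|^2\le\frac2\alpha\,Q\log(N+1).$$
*For a suitable separation oracle, the same holds with $Q$ added to the right side.*

**Proof idea.** We break each query into tests of individual constraints. A test moves the posterior mean of only one normal, by an amount controlled by the entropy of its answer. A query may trigger $N$ tests, but their entropies sum to at most $\log(N+1)$ in expectation.

**Proof.** Condition on the algorithm's random seed. Consider a query $\sqrt\alpha(x,z)$. If it violates one of the two norm constraints, it can be answered without reference to $A$. Otherwise, test whether $\langle a_i,x\rangle>s$ for $i=1,2,\dots,N$, stopping at the first positive answer. This scan determines membership and has at most $N+1$ outcomes. Let $\mathcal T$ be generated by the seed and all test results.

Given the past, each test asks whether one specified $a_i$ lies in a specified half-space. By induction, the posterior is always a product, and each factor is $\nu$ conditioned on a convex set. So each factor is $\alpha$-strongly log-concave, and (1) gives the first property.

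The posterior mean of $S$, updated after each test, is a bounded martingale starting at 0. Consider a test of $a_i$ whose answer is positive with conditional probability $r$. Only the posterior mean of $a_i$ changes. By (2), the conditional expectation of the squared increment is at most
$$\frac2\alpha\Big(r\log\frac1r+(1-r)\log\frac1{1-r}\Big).$$
The bracket is the entropy of the answer. By the chain rule, the expected sum of these entropies over a scan equals the entropy of the scan's outcome given the past. This is at most $\log(N+1)$.

Martingale increments are orthogonal, and whether another query is made is determined by the past. Summing over queries proves the bound.

For separation, let the oracle return the first violated constraint, and add that normal $a_i$ to $\mathcal T$. Its posterior becomes a point mass, so later tests of it change nothing. The other factors are unaffected. Since $|a_i|\le1$, this extra martingale increment has conditional second moment at most 1. ∎

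**Proof idea of Theorem 1.** An accurate estimate of the centroid gives a unit vector along which $S$ has length of order $\sqrt N$. The unlearned part of $S$ contributes only about $\sqrt{N/m}$ in any direction the algorithm chooses. So the posterior mean of $S$ must have length of order $\sqrt N$.

**Proof of Theorem 1.** We may assume $d=2m$. Indeed, if $K\in\mathcal K_{d-1}$, then $K\times[-1,1]\in\mathcal K_d$, and an oracle for $K$ simulates one for the product.

By (5) and Lemma 6(i), $w^2=Np^2s^2\ge cp$. Hence there is an absolute constant $c_2\in(0,1]$ such that the choice $p=\varepsilon^2/(c_2m)$ gives
$$\eta:=\varepsilon/\sqrt\alpha\le c_1w/4 .$$
The range of $\varepsilon$ ensures that $p$ satisfies the assumption of Section 4. Also,
$$\ell\le2\log(d/\varepsilon),\qquad N\ge\frac{c\,d^2}{\varepsilon^2\ell},\qquad\log(N+1)\le4\ell . \tag{10}$$

Let the algorithm have finite cost $Q$. Run it $J$ times independently on $K_A$, where $J$ is an absolute constant with $0.9^J\le c_1/(4C_1)$. Let $u_j$ be the first $m$ coordinates of the $j$th output, divided by $\sqrt\alpha$. Let $E$ be the event that $|u_j-b|\le\eta$ for some $j$. For every $A$, we have $\mathbb P(E^c\mid A)\le c_1/(4C_1)$.

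Let $\hat u_j=u_j/|u_j|$, with $\hat u_j=0$ if $u_j=0$, and let $R=\max_j|\langle S,\hat u_j\rangle|$. On $E$, write $b=u_j+(b-u_j)$ for an accurate $u_j$. This gives
$$-\langle S,b\rangle\le(|b|+\eta)R+\eta|S|+|S|\,|b|\,\mathbf 1_{E^c}.$$
Take expectations, conditioning on $A$ in the last term. Cauchy–Schwarz, Theorem 5 and $\mathbb E|S|^2\le N$ give
$$c_1\sqrt N\,w\le(C_1+c_1)\,w\sqrt{\mathbb ER^2}+\frac{c_1}4\sqrt N\,w+\frac{c_1}4\sqrt N\,w .$$
Hence $\mathbb ER^2\ge c_3N$ for an absolute constant $c_3>0$.

Now apply Lemma 10 to the $J$ runs together. Given $\mathcal T$, each $\hat u_j$ is fixed, and $\langle S-M,\hat u_j\rangle$ is a sum of $N$ independent centered variables of variance at most $1/\alpha$. Therefore
$$\mathbb ER^2\le2\,\mathbb E|M|^2+2JN/\alpha .$$
For large $d$, it follows that $\mathbb E|M|^2\ge c_3N/4$.

With a membership oracle, Lemma 10 and (10) give $\mathbb E|M|^2\le32JQ\ell/m$. So
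$$Q\ge\frac{cNm}\ell\ge\frac{c\,d^3}{\varepsilon^2\ell^2}.$$
With a separation oracle, $\mathbb E|M|^2\le JQ(1+32\ell/m)\le2JQ$. So $Q\ge cN\ge cd^2/(\varepsilon^2\ell)$. The bound on $\ell$ in (10) completes the proof. ∎

**Proof of Theorem 2.** Apply the definition of a decorrelated tuple to each coordinate. The tuple's average has expected squared distance at most $2d/n$ from the centroid. By Markov's inequality, it lies within $\varepsilon=\sqrt{8d/n}$ of the centroid with probability at least $3/4$. The average of an $n$-sampler's output therefore does so with probability at least $1/4$. Theorem 1 applies, with $\log(d/\varepsilon)\le C\log n$. ∎

**Proof of Corollary 3.** Suppose the algorithm succeeds. Then $T$ is invertible, so we may write $Tx=W(x-y)$. Since the covariance of $K$ is at most $I$, we have $WW^\top\succeq I/4$. Thus all singular values of $W$ are at least $1/2$. If $g$ is the centroid of $K$, then $|g-y|\le2|Tg|\le1$. Apply Theorem 1 with $\varepsilon=1$ to the estimate $y$. ∎

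## 10 Conclusion

We have determined, up to logarithmic factors, the number of membership queries needed to draw many decorrelated samples from a convex body, to estimate its centroid, and to put it into isotropic position, for bodies in $\mathcal K_d$. In each case the known random-walk method is nearly optimal. A sampler may remember every answer and compute without limit, and on some bodies it will still pay nearly $d^2$ queries per sample.

## Appendix A. Notation and Definitions

| Notation | Meaning |
|---|---|
| $m$, $\alpha$ | $d/2$ and $m/4$ |
| $\nu$ | law of $x$ before any cuts, and of each normal $a_i$ |
| $\psi(u)$ | $\nu(x_1>u)$ |
| $p$, $\ell$, $s$ | cut probability, $\log(1/p)$, and the offset with $\psi(s)=p$ |
| $N$, $h$ | number of cuts, and $Np$ |
| $H_a$ | half-space removed by the normal $a$ |
| $P_i$, $\mu_i$, $b_i$ | set left after $i$ cuts, $\nu$ conditioned on it, and its mean |
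| $q_i$ | fraction removed by cut $i$ |
| $\mu,b$ and $\mu',b'$ | $\mu_N,b_N$ and $\mu_{N-1},b_{N-1}$ |
| $F_\pi$ | the function $\xi\mapsto\pi(H_\xi)$ |
| $S$, $M$ | sum of the normals, and its posterior mean |
| $w$ | $\sqrt N\,ps$, the scale of $b$ |

## Appendix B. Omitted Proofs

**Proof of Lemma 6.** (i) By (1), $\psi(u)\le e^{-mu^2/8}$ for $u\ge0$. So $s^2\le8\ell/m$, and in particular $s\le1/8$.

For a lower bound, let $m^{-1/2}\le u\le1/4$. By (4), $\nu(|x|\ge1/2)\ge1/2$. The first coordinate of a uniform unit vector has density at least $c\sqrt m\,(1-t^2)^{(m-3)/2}$ at $t$. Integrating over $[2u,\,2u+m^{-1/2}]\subset[2u,3u]$ gives
$$\psi(u)\ge e^{-Cmu^2}. \tag{11}$$
Since $p$ is small, this forces $s>m^{-1/2}$. Then (11) at $u=s$ gives $\ell\le Cms^2$.

(ii) Marginals and tail functions of log-concave measures are log-concave, so $g=-\log\psi$ is convex and nondecreasing. By (11) and (i), $g(2s)-g(s)\le C\ell$. By convexity, the chord of $g$ between $s$ and any other point $u\le2s$ has slope at most $C\ell/s$. Thus $|g((1+v)s)-g(s)|\le C\ell|v|$ for $v\le1$.

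(iii) Let $\xi\sim\nu$. We first record two facts. Convexity of $g$ and $\psi(0)=1/2$ give
$$\psi(3s)\le4p^3. \tag{12}$$
Also, for $u\ge0$,
$$\mathbb P(\xi_1>s,\ \xi_2>u)\le\psi(s)\psi(u). \tag{13}$$

To prove (13), write the density of $\nu$ as $f(|\xi|^2)$, where $f$ is log-concave on $[0,\infty)$. Given $|\xi_1|=r$, the remaining coordinates $\xi'$ have a rotation-invariant density proportional to $f(r^2+|\xi'|^2)$. For $r<r'$, the ratio $f(r'^2+t)/f(r^2+t)$ is nonincreasing in $t$. So $|\xi'|$, and hence $|\xi_2|$, decreases stochastically as $|\xi_1|$ increases. The events $|\xi_1|>s$ and $|\xi_2|>u$ are therefore nonpositively correlated. Symmetry under sign changes gives (13).

Now let $\rho=\langle x,y\rangle$. If $|x|\le1/3$, then $k(x,y)\le\psi(3s)$, and (12) suffices. If $|\rho|\ge1/9$, then $k(x,y)\le p\le p^2e^{9\ell|\rho|}$.

In the remaining case, rotate so that $x=|x|e_1$ and $y=y_1e_1+y_2e_2$, with $|y_1|\le3|\rho|$ and $0\le y_2\le1$. The condition $\langle\xi,x\rangle>s$ implies $\xi_1>s$. If also $\xi_1\le3s$, then $\langle\xi,y\rangle>s$ implies $\xi_2>(1-9|\rho|)s$. By (12), (13) and (ii),
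$$k(x,y)\le4p^3+p\,\psi\big((1-9|\rho|)s\big)\le Cp^2e^{C\ell|\rho|}.\qquad∎$$

**Proof of Proposition 4.** We use three published results, specialized to $K\in\mathcal K_d$.

- *Cousins and Vempala (2018).* A point within total variation distance $1/100$ of uniform can be drawn with $d^3\log^Cd$ membership queries.
- *Klartag (2023).* The uniform law on $K$ has Poincaré constant $C_P\le C\log d$.
- *Kook, Vempala and Zhang (2024).* Consider the chain that moves from $x$ to $y\sim\mathcal N(x,\tau I)$, and then to a draw from $\mathcal N(y,\tau I)$ conditioned on $K$. It is reversible for the uniform law, and each step multiplies the $\chi^2$ divergence to that law by at most $(1+\tau/C_P)^{-1}$. For $\tau=1/(Cd^2\log(2T))$ and a uniform start, $T$ steps can be simulated with failure probability at most $1/100$, using $CT\log^C(2T)$ queries in expectation.

The contraction implies that stationary states $t$ steps apart have correlations at most $(1+\tau/C_P)^{-t/2}$. So for some $t\le d^2\log^C(nd)$, with $T=nt$, keeping every $t$th state gives a decorrelated tuple.

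Start the chain from the approximately uniform point. Abort if it uses more than 100 times the query bound for a uniform start. The start, the simulation and the abort each add at most $1/100$ to the total variation error. This is the required sampler.

For the centroid, average $n=\lceil8d/\varepsilon^2\rceil$ outputs. As in the proof of Theorem 2, the average is within $\varepsilon$ of the centroid with probability at least $3/4-3/100>2/3$. ∎
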